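\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bI}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sampling bounds for large deviations]
{Sharp sampling bounds for large deviations in the squared radial Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many observations are needed to recover the large deviation results known for the squared radial Ornstein-Uhlenbeck process observed continuously on $[0,T]$, with dimensional parameter $a>2$ and drift parameter $b<0$. An approximation exponentially equivalent to the maximum likelihood estimator can be built from $n$ observations at fixed times if and only if $(\log n)/T\to\infty$, and from $n$ adaptive observations on average if and only if $n/T^2\to\infty$. At both critical scales we compute the optimal error exponent in the limit of small tolerance. If other estimators are allowed, the continuous-time error rates can be reached adaptively if and only if $n/T\to\infty$.
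\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)$ be the squared radial Ornstein-Uhlenbeck process, or Cox-Ingersoll-Ross process, given by
\begin{equation}
\mathrm{d}X_t=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\qquad X_0=1,
\end{equation}
where $(B_t)$ is a standard Brownian motion. We assume throughout that $a>2$ and $b<0$, so that $X$ is positive and ergodic. Put
$$S_T=\frac1T\int_0^TX_t\dd t,\qquad \Sigma_T=\frac1T\int_0^T\frac{\mathrm{d}t}{X_t},\qquad L_T=\frac{\log X_T}{T}.$$
In the form used in \cite{dR}, the maximum likelihood estimator (MLE) of $(a,b)$ is $\Theta(S_T,\Sigma_T,X_T/T,L_T)$, where
\begin{equation}\label{Theta}
\Theta(y,z,\xi,\ell)=\left(2+\frac{2+y\ell-\xi}{yz-1},\ \frac{(\xi-2)z-\ell}{yz-1}\right).
\end{equation}

Consistency and asymptotic normality are due to Overbeck \cite{Ov}. Zani \cite{Z} obtained a large deviation principle (LDP) for the estimator of each parameter when the other one is known. Du Roy de Chaumaray \cite{dR} proved the joint LDP, for the MLE and for the two simplified estimators obtained by replacing $X_T/T$ or $L_T$ by zero. All these estimators use the whole trajectory. Our aim is to find out how far this requirement can be weakened.

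At the scale of the central limit theorem, few observations are needed. Riemann-sum versions of the MLE were studied by Ben Alaya and Kebaier \cite{BK} and by Chernova et al.\ \cite{CDMR}; the latter obtain asymptotic normality for $a>4$ with polynomially many observations. Mean square errors of Riemann sums are bounded in \cite{AC}. Ning \cite{N}, extending \cite{BKT}, showed that for $a>2$ a regular grid retains the limiting Fisher information as soon as its mesh vanishes. We know of no corresponding result at the scale of large deviations.

The usual way to transfer an LDP is exponential equivalence. We prove that it requires superexponentially many observations at fixed times, however they are processed, and that the adaptive threshold is $T^2$. On a regular grid, the Riemann-sum version of the MLE loses the LDP of \cite{dR} itself unless the grid is superexponentially fine. We also find the threshold at which some estimator, not necessarily close to the MLE, is as accurate as the MLE.

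Our three classes of sampling schemes are modelled on those of Li, Qiao and Zhang \cite{LQZ}, who approximate a terminal value of $X$ in $L^1$ from values of $B$. In that problem the three classes have the same order of error when $a>2$. Conditioning on the data and varying an unobserved bridge is a standard source of lower bounds, see \cite{HHM,LQZ}. We combine it with a tail estimate for the Hartman-Watson law, which shows that one short unobserved interval can hide a fixed proportion of $\int_0^T\mathrm{d}t/X_t$.

The results are stated in Section 2. Section 3 gathers estimates on the process, and Section 4 contains the key inequality for unobserved intervals. The theorems are proved in Sections 5 and 6, and the technical lemmas in Appendices A to C.

\section{Main results}

All LDPs have speed $T$, and $T$ may tend to infinity along any sequence. We set
$$p=\frac{a-2}{2},\qquad z_0=\frac{|b|}{a-2},$$
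so that $z_0$ is the stationary mean of $1/X$. The letters $c$ and $C$ denote positive constants, independent of $T$, which may change from line to line.

A \emph{scheme} observes $X$ at times $\tau_1,\dots,\tau_N\in[0,T]$ and returns a value $Z_T\in\dR^2$. Each time, the decision to stop and the output are measurable functions of the previous observations and of a random seed independent of $X$. The \emph{cost} of the scheme is $\dE[N]$. We distinguish three classes:
\begin{itemize}
\item \emph{deterministic} schemes, for which $N$ and the times are not random;
\item \emph{forward} schemes, for which $\tau_1<\tau_2<\dots<\tau_N$;
\item \emph{adaptive} schemes, with no restriction on the order of the times.
\end{itemize}

\subsection{Approximation of the continuous-time estimators}

Let $\theta_T$ be the MLE or one of the two simplified estimators. For each class $*\in\{\mathrm{det},\mathrm{fwd},\mathrm{ad}\}$, define
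$$e^*_T(n,\eps)=\inf\,\dP\big(\|Z_T-\theta_T\|>\eps\big),$$
where the infimum runs over the schemes of that class with cost at most $n$. These schemes may depend on $a$, $b$ and $\eps$.

\begin{thm}\label{main}
Let $n_T\geq1$. Assume that $(\log n_T)/T\to\kappa\in[0,\infty]$ for the deterministic class, and that $n_T/T^2\to\omega\in[0,\infty]$ for the two other classes. Put
$$\Phi^{\mathrm{det}}=\frac{(a-2)\kappa}{2},\qquad
\Phi^{\mathrm{fwd}}=\frac{(a-2)\omega}{2|b|},\qquad
\Phi^{\mathrm{ad}}=\frac{2(a-2)\omega}{|b|}.$$
Then, for every $\eps>0$,
\begin{equation}\label{up}
\limsup_{T\to\infty}\frac1T\log e^*_T(n_T,\eps)\leq-\Phi^*.
\end{equation}
If $\Phi^*<\infty$, there is a constant $C$ such that, for all small enough $\eps>0$,
\begin{equation}\label{low}
\liminf_{T\to\infty}\frac1T\log e^*_T(n_T,\eps)\geq-\Phi^*-C\eps.
\end{equation}
\end{thm}

Recall that $Z_T$ and $\theta_T$ are exponentially equivalent if $T^{-1}\log\dP(\|Z_T-\theta_T\|>\eps)\to-\infty$ for all $\eps>0$. In that case $Z_T$ inherits the LDP of $\theta_T$, see \cite[Theorem 4.2.13]{DZ}.

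\begin{cor}\label{equiv}
There is a family of deterministic schemes, with cost at most $n_T$ for large $T$, whose outputs are exponentially equivalent to $\theta_T$ if and only if $(\log n_T)/T\to\infty$. For forward schemes, and for adaptive schemes, the necessary and sufficient condition is $n_T/T^2\to\infty$.
\end{cor}

\begin{proof}
Both statements are proved in Section 5.
\end{proof}

The upper bounds use Riemann sums. For a partition $0=\tau_0<\dots<\tau_N=T$ with steps $h_k=\tau_{k+1}-\tau_k$, put
$$\overline S_T=\frac1T\sum_{k<N}h_kX_{\tau_k},\qquad \overline\Sigma_T=\frac1T\sum_{k<N}\frac{h_k}{X_{\tau_k}}.$$
We write $\overline\theta_T$ for $\theta_T$ with $(S_T,\Sigma_T)$ replaced by these sums, and give $\Theta$ the value $0$ when $yz=1$. We use either the regular grid or the forward rule
\begin{equation}\label{rule}
R(K):\qquad h_k=\min\big(X_{\tau_k}/K,\ K^{-1/2},\ T-\tau_k\big).
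\end{equation}

\begin{rem}
The three constants can be read as follows. Within a unit of time, the process descends to the level $h$ with probability of order $h^p$, and a grid of mesh $h$ cannot follow it further. An adaptive scheme shortens its steps near zero, and its budget allows steps of length $h$ from the level $u$ with $u/h\approx\omega T/z_0$. Such a step ends near zero with probability about $e^{-u/(2h)}$, which defeats a forward scheme. A scheme that can go back is defeated only by a round trip within the step, which has probability about $e^{-2u/h}$.
\end{rem}

\subsection{The MLE on a regular grid}

By \cite[Theorem 2.3]{dR}, the MLE satisfies an LDP with good rate function $I_{a,b}=\min(J_{a,b},K_{a,b})$, where $J_{a,b}$ and $K_{a,b}$ are given in Theorems 2.1 and 2.2 there. For $\alpha>2$ and $\beta<0$, let
$$H_{a,b}(\alpha,\beta)=\frac18\left(\frac{(\alpha-a)^2|\beta|}{\alpha-2}+2(\alpha-a)(\beta-b)+\frac{(\beta-b)^2\alpha}{|\beta|}\right).$$
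This is the second branch of both $J_{a,b}$ and $K_{a,b}$, and on this quadrant the first branch of $J_{a,b}$ equals $H_{a,b}-(3\beta-b)^2/(4|\beta|)$. We only need the following consequences of the explicit formulas:
\begin{align}
I_{a,b}(\alpha,\beta)&\leq H_{a,b}(\alpha,\beta) &&\text{for }\alpha>2,\ \beta<0,\label{F1}\\
I_{a,b}(\alpha,b)&=\frac{(\alpha-a)^2|b|}{8(\alpha-2)} &&\text{for }\alpha>a,\label{F2}\\
I_{a,b}(2,\beta)&=+\infty &&\text{for }\beta>0.\label{F3}
\end{align}

Two estimators may share an LDP without being exponentially equivalent. This does not happen for the Riemann version of the MLE on a regular grid.

\begin{thm}\label{grid}
Let $\overline\theta_T=(\overline a_T,\overline b_T)$ be the Riemann version of the MLE on the regular grid with $n_T\geq T$ steps. It satisfies the LDP with rate function $I_{a,b}$ if and only if $(\log n_T)/T\to\infty$. Moreover, for large $T$,
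\begin{equation}\label{poly}
\dP\big(|\overline a_T-2|\leq C/T\big)\geq c\,n_T^{-3a/2}.
\end{equation}
\end{thm}

Since $a>2$, a grid of polynomial size thus gives errors of fixed size with a probability that decays at most polynomially.

\subsection{Arbitrary estimators}

We now drop the requirement that $Z_T$ be close to the MLE. Consider a family of adaptive schemes that does not depend on $(a,b)$. We say that it \emph{reaches the continuous-time rate with budget} $n_T$ if, for all $a>2$ and $b<0$, its cost is at most $n_T$ for large $T$, its output converges in probability to $(a,b)$, and
\begin{equation}\label{reach}
\limsup_{T\to\infty}\frac1T\log\dP(Z_T\in F)\leq-\inf_FI_{a,b}\qquad\text{for all closed }F\subset\dR^2.
\end{equation}

\begin{thm}\label{info}
Such a family exists if and only if $n_T/T\to\infty$. In that case one may take the rule $R(K)$ with $K=\sqrt{n_T/T}$ and the output $Z_T=\Theta(\overline S_T,\overline\Sigma_T,0,0)$.
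\end{thm}

\begin{proof}
Theorems \ref{grid} and \ref{info} are proved in Section 6.
\end{proof}

\begin{rem}
This output applies both simplifications of \cite{dR} at once. Remark 2.2 there observes that each of them separately improves the rate function. Theorem \ref{info} also shows that the larger thresholds of Corollary \ref{equiv} are the price of reproducing the estimators of \cite{dR}, and not of matching their accuracy.
\end{rem}

\section{Some estimates on the process}

We write $\dP_u$ when the process starts from $u$, and $\cL=2x\partial_x^2+(a+bx)\partial_x$ for its generator. Put
$$s_h=\frac{1-e^{bh}}{|b|},\qquad \zeta_h(u)=\frac{ue^{bh}}{s_h}\leq\frac uh.$$
Under $\dP_u$, the variable $X_h/s_h$ is noncentral chi-square with $a$ degrees of freedom and noncentrality $\zeta_h(u)$. This law is a Poisson mixture of the laws $\chi^2_{a+2k}$, $k\geq0$. Hence, for every Borel set $E$ and every $v>0$,
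\begin{equation}\label{chi}
\dP_u(X_h/s_h\in E)\geq e^{-\zeta_h(u)/2}\,\dP(\chi_a^2\in E),\qquad
\dP_u(X_h\leq v)\leq C(v/s_h)^{a/2}.
\end{equation}
In particular, for $u\leq1$, $t\geq1$ and $T\geq 1$,
\begin{equation}\label{return}
\dP_u(1\leq X_t\leq2)\geq c,\qquad \dP_u(3T\leq X_t\leq4T)\geq e^{-CT}.
\end{equation}

Let $\cD=\{(y,z):y>0,\ z>0,\ yz>1\}$. By \cite[Lemma 3.1 and Appendix B]{dR}, the couple $(S_T,\Sigma_T)$ satisfies an LDP with good rate function
$$\Lambda^*(y,z)=\frac{z}{2(yz-1)}+\frac{b^2y}{8}+\frac{p^2z}{2}+\frac{ab}{4}\quad\text{on }\cD,$$
and $\Lambda^*=+\infty$ elsewhere. This function is the Fenchel-Legendre transform of
\begin{equation}\label{Lambda}
\Lambda(\mu,\nu)=-\frac d2(1+f)-\frac{ab}4,\qquad d=\sqrt{b^2-8\mu},\quad f=\sqrt{p^2-2\nu},
\end{equation}
defined for $\mu<b^2/8$ and $\nu<p^2/2$.

\begin{lem}\label{apriori}
\emph{(i)} For $0<q<p$, $m>0$ and $T\geq1$, $\dP(\min_{[0,T]}X\leq m)\leq C_qTm^q$.

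\emph{(ii)} For every $M>0$, there are a compact set $\cK\subset\cD$ and a number $R_0$ such that the event
$$\Omega_T=\Big\{(S_T,\Sigma_T)\in\cK,\ X_T/T\leq R_0,\ |L_T|\leq R_0,\ \max_{[0,T]}X\leq T^{5/4}\Big\}$$
satisfies $\dP(\Omega_T^c)\leq e^{-MT}$ for large $T$.

\emph{(iii)} $\dE[\Sigma_T]\leq z_0+o(1)$. As $K$ and $T$ tend to infinity, the cost of $R(K)$ is at most $(z_0+o(1))KT$.
\end{lem}

\begin{proof}
See Appendix A.
\end{proof}

For a step of length $h$ starting from $u$, we measure the relative oscillation and the relative increment by
$$U=\sup_{t\leq h}\big|\sqrt{X_t/u}-1\big|,\qquad U'=\big|\sqrt{X_h/u}-1\big|.$$

\begin{lem}\label{step}
Fix $\gamma\in(0,1)$ and $\psi(x)=x^je^{\lambda x}$, with $j>-a/2$ and $\lambda\in\dR$. As $h/\min(u,1)\to0$,
\begin{align}
\dP_u(U\geq\gamma)&\leq\exp\Big(-\big(\gamma^2-o(1)\big)\frac u{2h}\Big),\label{one}\\
\dP_u(U\geq1-\gamma,\ U'\leq\gamma)&\leq\exp\Big(-\big((2-3\gamma)^2-o(1)\big)\frac u{2h}\Big)\quad\text{if }\gamma<\tfrac12,\label{two}\\
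\dE_u[\psi(X_h)]&=\psi(u)\exp\Big(h\frac{\cL\psi(u)}{\psi(u)}+o(1)\,h\Big(u+\frac1u\Big)\Big).\label{mom}
\end{align}
\end{lem}

\begin{proof}
See Appendix B.
\end{proof}

The steps of $R(K)$ satisfy $u/h\geq K$ and, for $K\geq1$, $h/\min(u,1)\leq K^{-1/2}$. The lemma therefore applies to them uniformly as $K\to\infty$.

\section{The integral of $1/X$ over an unobserved interval}

Consider a scheme that observes $X_T$, and regard $0$ as an observation time. A \emph{gap} is an interval between two neighbouring observation times. Given the seed and all the observations, the pieces of $X$ on the gaps are independent bridges. Indeed, each new time is determined by the available data, so observing it splits one piece into two conditionally independent pieces, by the Markov property. The claim follows by induction, since $\{N=k\}$ is determined by the seed and the first $k$ observations.

To a gap of length $h$ with end values $u$ and $v$, we attach the parameter
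\begin{equation}\label{r}
r=\frac{|b|\sqrt{uv}}{2\sinh(|b|h/2)}=\sqrt{\zeta_h(u)\,v/s_h}\leq\frac{\sqrt{uv}}h.
\end{equation}
For $\rho>0$, let $G_T(\rho)$ be the event that $1/T\leq X_T\leq\sqrt T$ and that some gap satisfies
\begin{equation}\label{weak}
h\leq T^{-1/2}\qquad\text{and}\qquad e^{-\sqrt T}\leq r\leq\rho T.
\end{equation}

\begin{prop}\label{hide}
For every $M>0$, there is a constant $C_M$ such that, for all $\rho,\eps>0$,
$$\dP\big(\|Z_T-\theta_T\|>\eps\big)\geq\dP\big(G_T(\rho)\big)\,e^{-(2\rho+C_M\eps)T-o(T)}-e^{-MT}$$
as $T\to\infty$, uniformly over the schemes that observe $X_T$.
\end{prop}

We need the following lemma, which is proved in Appendix C.

\begin{lem}\label{HW}
Fix $\rho,w>0$, and let $A$ be the integral of $1/X$ along a bridge with parameter $r$. Uniformly for $e^{-\sqrt T}\leq r\leq\rho T$, each of the events $\{wT\leq A\leq2wT\}$ and $\{3wT\leq A\leq4wT\}$ has probability at least
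$\exp(-2\rho T-2p^2wT-o(T))$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{hide}]
Take $\cK$ and $\Omega_T$ from Lemma \ref{apriori}(ii). Let $y_-$ be the minimum of $y$ and $V_+$ the maximum of $yz-1$ on $\cK$, and set $w=3V_+^2\eps/(2y_-)$.

The event $G_T(\rho)$ is determined by the data. On this event, select the first gap satisfying \eqref{weak}. Condition on the data and on the trajectory outside that gap. The output $Z_T$ is then fixed, and the missing piece is a bridge.

Consider two completions of the trajectory, both in $\Omega_T$, the first with $A\in[wT,2wT]$ and the second with $A\in[3wT,4wT]$. Let $(y,z)$ and $(y',z')$ be their values of $(S_T,\Sigma_T)$. Then $z'-z\geq w$. Also $|y'-y|\leq T^{-1/4}$, because $h\leq T^{-1/2}$ and $X\leq T^{5/4}$. On $G_T(\rho)$, both $X_T/T$ and $L_T$ tend to zero uniformly. By \eqref{Theta}, the first coordinates of the two values of $\theta_T$ differ by
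$$\frac{2(y'z'-yz)}{(yz-1)(y'z'-1)}+o(1)\geq\frac{2y_-w}{V_+^2}-o(1)=3\eps-o(1).$$
For large $T$, the output $Z_T$ cannot be within $\eps$ of both values.

It follows that, for at least one of the two ranges of $A$, every completion in $\Omega_T$ gives an error larger than $\eps$. By Lemma \ref{HW}, the conditional probability of $\{\|Z_T-\theta_T\|>\eps\}\cup\Omega_T^c$ is at least $\exp(-2\rho T-2p^2wT-o(T))$. Integrating over $G_T(\rho)$ gives the result, with $C_M=3p^2V_+^2/y_-$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\subsection{Lower bounds}

We apply Proposition \ref{hide} with $M=\Phi^*+2$ and $\eps\leq1/C_M$, so that the term $e^{-MT}$ is negligible. We may add observations to a scheme without changing its output. All the estimates below are uniform over the schemes with cost at most $n_T$.

\medskip\noindent
$\bullet$ \textbf{Deterministic schemes.}
Split $[1,2]$ into $m=2\lceil n_T\rceil+\lceil\sqrt T\rceil$ cells of length $h=1/m$. Note that $(\log m)/T\to\kappa$. Call a cell \emph{free} if its interior contains no observation time. At least $m/2$ cells are free. After adding $T$ and the ends of all cells to the scheme, each free cell is a gap.

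Let $Y$ be the number of free cells whose two end values belong to $[h,2h]$. By \eqref{chi}, $\dP(h\leq X_s\leq2h)\geq ch^{a/2}$ for $s\in[1,2]$, and $\dP_u(h\leq X_h\leq2h)\geq c$ for $u\leq2h$. Therefore
$$\dE[Y]\geq c\,mh^{a/2}=ch^p.$$
The second inequality in \eqref{chi} gives $\dP(X_s\leq2h)\leq Ch^{a/2}$ for $s\in[1,2]$, and $\dP_u(X_{kh}\leq2h)\leq Ck^{-a/2}$ for all $u$ and $1\leq k\leq m$. As $a>2$, the Markov property yields
$$\dE[Y^2]\leq Cmh^{a/2}\Big(1+\sum_{k\geq1}k^{-a/2}\Big)\leq Ch^p.$$
Hence $\dP(Y\geq1)\geq\dE[Y]^2/\dE[Y^2]\geq ch^p$.

For large $T$, a cell counted by $Y$ has $r\in[1/2,2]$. Applying \eqref{return} at the right end of the first such cell, we obtain, for every $\rho>0$,
$$\dP(G_T(\rho))\geq ch^p=e^{-p\kappa T-o(T)}.$$
Proposition \ref{hide} gives \eqref{low} on letting $\rho\to0$.

\medskip\noindent
$\bullet$ \textbf{Adaptive schemes.}
Add $T$ and the dyadic grid whose mesh belongs to $(T^{-1/2}/2,T^{-1/2}]$. The cost remains at most $(\omega+o(1))T^2$. Fix $\rho>\omega/z_0$, and choose $\omega'>\omega$ and $z'<z_0$ with $\omega'<\rho z'$.

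By monotone convergence, there is a negative power of two, $\delta$, such that the stationary mean of $1/\max_{[0,\delta]}X$ exceeds $z'$. For large $T$, every gap is contained in a cell $[k\delta,(k+1)\delta]$. By the ergodic theorem, with probability tending to one,
$$\sum_{\text{gaps in }[0,T-1]}\frac{h}{\max(u,v)}\ \geq\sum_{(k+1)\delta\leq T-1}\frac{\delta}{\max_{[k\delta,(k+1)\delta]}X}\ >\ z'T.$$
With probability tending to one, we also have $1/T\leq X_T\leq\sqrt T$ and, by Lemma \ref{apriori}(i), $\min_{[0,T]}X\geq e^{-\sqrt T}$. By Markov's inequality, there are at most $\omega'T^2$ gaps with probability at least $1-\omega/\omega'-o(1)$.

Consequently, with probability at least $c$, we have $1/T\leq X_T\leq\sqrt T$ and some gap in $[0,T-1]$ satisfies
\begin{equation}\label{coarse}
e^{-\sqrt T}\leq\min(u,v)\leq\max(u,v)\leq\rho Th.
\end{equation}
Since $h\leq T^{-1/2}$, we have $\sqrt{uv}\leq r\leq\sqrt{uv}/h$ for large $T$, so this gap satisfies \eqref{weak}. Thus $\dP(G_T(\rho))\geq c$. Proposition \ref{hide} gives \eqref{low} on letting $\rho$ decrease to $\omega/z_0$, because $\Phi^{\mathrm{ad}}=2\omega/z_0$.

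\medskip\noindent
$\bullet$ \textbf{Forward schemes.}
Insert the same additional times in chronological order, so that the scheme remains forward, and fix $\rho>\omega/z_0$. With $\tau_0=0$, let $k$ be the first index such that
$$\tau_{k+1}\leq T-1\qquad\text{and}\qquad e^{-\sqrt T}\leq X_{\tau_k}\leq\rho T(\tau_{k+1}-\tau_k).$$
By \eqref{coarse}, such an index exists with probability at least $c$. It is recognised before $X_{\tau_{k+1}}$ is observed. Put $u=X_{\tau_k}$ and $h=\tau_{k+1}-\tau_k$. For large $T$,
$$e^{-\sqrt T}\leq u\leq\zeta_h(u)\leq\rho T.$$
By \eqref{chi}, the conditional probability that $X_{\tau_{k+1}}\in[s_h,2s_h]$ is at least $ce^{-\rho T/2}$. On this event, \eqref{r} gives $e^{-\sqrt T}\leq r^2\leq2\rho T$. The interval $[\tau_k,\tau_{k+1}]$ remains a gap, since the scheme is forward.

Applying \eqref{return} at time $\tau_{k+1}$, we obtain $\dP(G_T(\rho'))\geq ce^{-\rho T/2}$ for every $\rho'>0$ and large $T$. We use Proposition \ref{hide} with $\rho'$, then let $\rho'\to0$ and $\rho\to\omega/z_0$. Since $\Phi^{\mathrm{fwd}}=\omega/(2z_0)$, this completes the proof of \eqref{low}.
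\qed

\subsection{Upper bounds}

We may assume that $\Phi^*>0$. Fix $\eps$ and $M$, and take $\Omega_T$ from Lemma \ref{apriori}(ii). Denote by $U_k$ and $U_k'$ the variables $U$ and $U'$ of the $k$-th step of a partition.

Let $\gamma_0\in(0,1/2)$ and call a step \emph{rough} if $U_k\geq\gamma_0$. On any other step, the integrals of $X$ and $1/X$ differ from their Riemann terms by a relative error at most $C\gamma_0$. Moreover, $\Theta$ is uniformly continuous near $\cK\times[-R_0,R_0]^2$. We can thus choose $\gamma_0$, depending on $\eps$ and $M$, so that the following holds for large $T$:
\begin{equation}\label{crit}
\begin{minipage}{0.85\textwidth}
on $\Omega_T$, if the rough steps contribute at most $T^{4/5}$ to each of $TS_T$, $T\overline S_T$, $T\Sigma_T$ and $T\overline\Sigma_T$, then $\|\overline\theta_T-\theta_T\|\leq\eps$.
\end{minipage}
\end{equation}

\medskip\noindent
$\bullet$ \textbf{Deterministic schemes.}
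Use the regular grid with $n=\lfloor n_T\rfloor$ steps, of length $h=T/n$. Fix $0<\kappa'<\kappa$ and put $m=e^{-\kappa'T}$. For some $\eta>0$ and all large $T$, we have $m/h\geq n^\eta$. By \eqref{one}, the probability that some step starts above $m$ and is rough is at most $n\exp(-\gamma_0^2n^\eta/4)$, which is superexponentially small. By Lemma \ref{apriori}(i) and \eqref{crit},
$$\limsup_{T\to\infty}\frac1T\log\dP\big(\|\overline\theta_T-\theta_T\|>\eps\big)\leq-\min(M,q\kappa').$$
Letting $M\to\infty$, $q\to p$ and $\kappa'\to\kappa$ gives \eqref{up}.

\medskip\noindent
$\bullet$ \textbf{Forward schemes.}
Use $R(K)$, where $K/T\to\rho\in(0,\infty]$ and $K\leq T^{3/2}$. Fix $\gamma\in(0,1/2)$, and consider only the first $\lfloor T^3\rfloor$ steps. Let $E_1$ be the event that one of them has $U_k\geq1-\gamma$, and $E_2$ the event that at least $l=\lceil\log T\rceil$ of them are rough. By \eqref{one} and successive conditioning,
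$$\dP(E_1)\leq T^3e^{-((1-\gamma)^2-o(1))K/2},\qquad
\dP(E_2)\leq\big(T^3e^{-\gamma_0^2K/4}\big)^l.$$
The second bound is superexponentially small.

Work on $\Omega_T\setminus(E_1\cup E_2)$. Each of these steps with $h_k=X_{\tau_k}/K$ contributes at least $1/(4K)$ to $T\Sigma_T$. The number of steps considered is therefore at most
$$4KT\Sigma_T+T\sqrt K+1=O(T^{5/2}),$$
so the rule reaches $T$ in fewer than $\lfloor T^3\rfloor$ steps. A rough step contributes at most $K^{-1/2}T^{5/4}=O(T^{3/4})$ to $TS_T$ and $T\overline S_T$, and at most $1/(\gamma^2K)$ to $T\Sigma_T$ and $T\overline\Sigma_T$. As there are fewer than $l$ rough steps, \eqref{crit} applies. Letting $M\to\infty$ and $\gamma\to0$, we obtain
\begin{equation}\label{fwd}
\limsup_{T\to\infty}\frac1T\log\dP\big(\|\overline\theta_T-\theta_T\|>\eps\ \text{ or }\ N>T^3\big)\leq-\frac\rho2.
\end{equation}
By Lemma \ref{apriori}(iii), the cost of $R(\rho T)$ is at most $n_T$ for large $T$ whenever $\rho<\omega/z_0$. This proves \eqref{up}.

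\medskip\noindent
$\bullet$ \textbf{Adaptive schemes.}
Fix $0<\rho<\omega/z_0$ and $\gamma\in(0,1/2)$. We make one or two passes, each interrupted after $\lfloor T^3\rfloor$ steps. The first pass follows $R(\rho T)$. If it reaches $T$ with all $U_k'\leq\gamma$, return its Riemann estimator. Otherwise, start again from time $0$ with $R(4\rho T)$. Return the Riemann estimator of this second pass, or $0$ if it is interrupted.

By \eqref{one} and \eqref{fwd}, the second pass takes place with exponentially small probability. It thus adds $o(1)$ to the cost, which is at most $n_T$ for large $T$. By \eqref{fwd}, the probability that it takes place and fails is at most $e^{-2\rho T+o(T)}$.

Suppose that the first pass is accepted and its error exceeds $\eps$. By the previous case, either $\Omega_T^c\cup E_2$ occurs, or some step has $U_k\geq1-\gamma$ and $U_k'\leq\gamma$. By \eqref{two}, the last event has probability at most
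$$T^3\exp\big(-((2-3\gamma)^2-o(1))\rho T/2\big).$$
Letting $M\to\infty$, $\gamma\to0$ and $\rho\to\omega/z_0$ gives \eqref{up}.
\qed

\subsection{Proof of Corollary \ref{equiv}}

If the stated condition fails, the corresponding ratio has a finite limit along a sequence, and \eqref{low} excludes exponential equivalence. Conversely, if $(\log n_T)/T\to\infty$, the regular grid works for every $\eps$, by the first case of Section 5.2. If $n_T/T^2\to\infty$, take $K=\min(\sqrt{n_T},T^{3/2})$. The cost of $R(K)$ is $o(n_T)$, and \eqref{fwd} holds with $\rho=\infty$.
\qed

\section{Proofs of Theorems \ref{grid} and \ref{info}}

\subsection{Proof of Theorem \ref{grid}}

Sufficiency follows from the exponential equivalence just proved and from \cite[Theorem 2.3]{dR}.

Write $n=n_T$ and $h=T/n\leq1$. Choose a grid point $s\in[1,2]$ and let $E=\{X_s\leq1/(n^2T)\}$. By \eqref{chi},
$$\dP(E)\geq c(n^2T)^{-a/2}\geq cn^{-3a/2}.$$
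On $E$, we have $\overline\Sigma_T\geq nT$ and $\overline S_T\geq X_0/n=1/n$. Thus, for $T\geq2$, the denominator $\overline V_T=\overline S_T\overline\Sigma_T-1$ satisfies $\overline V_T\geq T/2$ and $\overline S_T/\overline V_T\leq2/T$. If in addition $1\leq X_T\leq4T$, then \eqref{Theta} gives $|\overline a_T-2|\leq C/T$. With \eqref{return}, this proves \eqref{poly}.

Next we bound the tail of $\overline S_T$. For $\lambda=|b|/4$, the Laplace transform of the noncentral chi-square law gives
\begin{align*}
\dE_u[e^{\lambda X_h}]&=\Big(\frac{1+e^{bh}}2\Big)^{-a/2}\exp\Big(\lambda u-\lambda u\tanh\frac{|b|h}2\Big)\\
&\leq\exp(\lambda u-chu+Ch).
\end{align*}
Iterating, we get $\dE[\exp(cT\overline S_T)]\leq e^{\lambda+CT}$. Hence $\dP(\overline S_T>M)\leq e^{\lambda+(C-cM)T}$ for every $M$.

Suppose now that $\log n=O(T)$ along a sequence. By \eqref{return}, the event $E\cap\{3T\leq X_T\leq4T\}$ has probability at least $e^{-C_0T}$ for some constant $C_0$. For $M$ large enough, its intersection with $\{\overline S_T\leq M\}$ has probability at least $e^{-C_0T}/2$. On this intersection, for large $T$,
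$$\overline b_T=\frac{X_T/T-\overline a_T}{\overline S_T}\geq\frac1{2M}.$$
An LDP with rate function $I_{a,b}$ would therefore imply, for every $\delta>0$,
$$\inf\big\{I_{a,b}(\alpha,\beta):|\alpha-2|\leq\delta,\ \beta\geq1/(2M)\big\}\leq C_0.$$
Since $I_{a,b}$ has compact level sets, we would have $I_{a,b}(2,\beta)\leq C_0$ for some $\beta>0$. This contradicts \eqref{F3}.
\qed

\subsection{Proof of Theorem \ref{info}: necessity}

We use Bahadur's change of measure argument \cite{Ba}, after showing that the gaps retain an amount of relative entropy of order $T$.

Suppose that a family reaches the continuous-time rate, with $n_T\leq C_0T$ along a sequence. Fix $\alpha>a$ and let $\dP'$ be the law with parameters $(\alpha,b)$. Let $D_T$ be the relative entropy of $\dP'$ with respect to $\dP$ on $[0,T]$. By Girsanov's theorem, Lemma \ref{apriori}(iii) and \eqref{F2},
$$D_T=\frac{(\alpha-a)^2}{8}\,T\,\dE'[\Sigma_T]\leq TI_{a,b}(\alpha,b)+o(T).$$
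Add $T$ and the integer times to the scheme, and let $\overline D_T$ be the relative entropy for the seed and the resulting observations.

A gap has the same parameter $r$ under both laws. Let $\Delta(r)$ be the relative entropy between the two laws of $A$ on this gap. Their densities are given by \eqref{dens} in Appendix C, with indices $p'=(\alpha-2)/2$ and $p$. They are distinct, so $\Delta(r)>0$. The function $\Delta$ is continuous, since
$$\Delta(r)=\log\frac{\bI_p(r)}{\bI_{p'}(r)}+\frac{p'^2-p^2}{2p'}\,\partial_f\log\bI_f(r)\Big|_{f=p'},$$
where $\bI_f$ is the modified Bessel function of the first kind. The chain rule and the data processing inequality give
$$D_T\geq\overline D_T+\dE'\Big[\sum_{\text{gaps}}\Delta(r)\Big].$$

By ergodicity, for some $c_1>0$ and large $T$, the expected number under $\dP'$ of intervals $[k,k+1]\subset[0,T]$ on which $X$ stays in $[1,2]$ is at least $2c_1T$. Fix an integer $l\geq C_0/c_1$. The expected number of intervals $[k,k+1]$ with more than $l$ observation times in their interior is at most $c_1T$. An interval of the first kind but not of the second contains a gap with $1/(l+1)\leq h\leq1$ and $u,v\in[1,2]$. The parameter of this gap lies in a fixed compact subset of $(0,\infty)$. Hence, for some $c_2>0$ and large $T$,
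$$\overline D_T\leq T\big(I_{a,b}(\alpha,b)-c_2\big).$$

Let $F$ be a closed ball centred at $(\alpha,b)$. By consistency, $\dP'(Z_T\in F)\to1$. By data processing,
$$\overline D_T\geq-\dP'(Z_T\in F)\log\dP(Z_T\in F)-\log2.$$
Together with \eqref{reach}, this yields $\inf_FI_{a,b}\leq I_{a,b}(\alpha,b)-c_2$. As the radius of $F$ is arbitrary, this contradicts the lower semicontinuity of $I_{a,b}$.
\qed

\subsection{Proof of Theorem \ref{info}: sufficiency}

Here $K=\sqrt{n_T/T}\to\infty$, and the cost of $R(K)$ is $O(KT)=o(n_T)$. We first prove that, for $\mu<b^2/8$ and $\nu<p^2/2$,
\begin{equation}\label{cgf}
\limsup_{T\to\infty}\frac1T\log\dE\big[e^{T(\mu\overline S_T+\nu\overline\Sigma_T)}\big]\leq\Lambda(\mu,\nu).
\end{equation}
Write $\Lambda=\Lambda(\mu,\nu)$. With $d$ and $f$ as in \eqref{Lambda}, put
$$\psi(x)=x^{(f-p)/2}e^{(|b|-d)x/4},\qquad\psi_0(x)=x^{-p/2}e^{|b|x/4}.$$
Formula \eqref{gen} in Appendix B gives
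$$\frac{\cL\psi(x)}{\psi(x)}+\mu x+\frac\nu x=\Lambda,\qquad
\frac{\cL\psi_0(x)}{\psi_0(x)}+\mu x+\frac\nu x=g(x),$$
where $g(x)=-ab/4-(b^2/8-\mu)x-(p^2/2-\nu)/x$. Fix $\eta>0$ and set $W(x)=(\mu-\eta)x+(\nu-\eta)/x$. By \eqref{mom}, for large $K$, every step of $R(K)$ satisfies
$$e^{hW(u)}\dE_u[\psi(X_h)]\leq e^{h\Lambda}\psi(u),\qquad
e^{hW(u)}\dE_u[\psi_0(X_h)]\leq e^{hg(u)}\psi_0(u).$$
The set $\{g\geq\Lambda\}$ is compact in $(0,\infty)$. On this set, $e^{hg}\leq e^{h\Lambda}(1+Ch)$ and $\psi_0\leq C\psi$. For a small enough $\delta>0$, independent of $K$, the function $\Psi=\psi+\delta\psi_0$ therefore satisfies
$$e^{hW(u)}\dE_u[\Psi(X_h)]\leq e^{h(\Lambda+\eta)}\Psi(u)\qquad\text{for all }u>0.$$
Thus $\Psi(X_{\tau_k})\exp\big(\sum_{i<k}h_i(W(X_{\tau_i})-\Lambda-\eta)\big)$, stopped at $N$, is a positive supermartingale. Since $\inf\Psi\geq\delta\inf\psi_0>0$, we obtain
$$\dE\big[e^{T((\mu-\eta)\overline S_T+(\nu-\eta)\overline\Sigma_T)}\big]\leq Ce^{T(\Lambda+\eta)}.$$
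Applying this at $(\mu+\eta,\nu+\eta)$ and letting $\eta\to0$ proves \eqref{cgf}.

The bound \eqref{cgf} holds near the origin, so $(\overline S_T,\overline\Sigma_T)$ is exponentially tight. By \cite[Theorem 4.5.3 and Lemma 1.2.18]{DZ}, it satisfies the large deviation upper bound with rate function $\Lambda^*$.

The map $\Theta(\cdot,\cdot,0,0)$ is a homeomorphism from $\cD$ onto $(2,\infty)\times(-\infty,0)$. Its inverse is $(\alpha,\beta)\mapsto(\alpha/|\beta|,|\beta|/(\alpha-2))$, and substitution gives
$$\Lambda^*\Big(\frac\alpha{|\beta|},\frac{|\beta|}{\alpha-2}\Big)=H_{a,b}(\alpha,\beta).$$
For a closed set $F$, the union of $\cD^c$ and of the preimage of $F$ in $\cD$ is closed. Since $\Lambda^*=+\infty$ on $\cD^c$, the output $Z_T$ satisfies the upper bound with rate function $H_{a,b}$, extended by $+\infty$. This rate function is good and vanishes only at $(a,b)$, so $Z_T$ is consistent. Finally, \eqref{reach} follows from \eqref{F1}.
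\qed

\section*{Appendix A: Proof of Lemma \ref{apriori}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

If $\varphi\geq0$ and $\cL\varphi\leq C$, then It\^o's formula and optional stopping give
$$\dP\Big(\max_{[0,T]}\varphi(X)\geq v\Big)\leq\frac{\varphi(1)+CT}{v}.$$
This applies to $x^{-q}$ with $0<q<p$ and to $e^{\lambda x}$ with $\lambda=|b|/4$, because
$$\cL x^{-q}=-2q(p-q)x^{-q-1}+|b|qx^{-q},\qquad\cL e^{\lambda x}=\lambda\big(a-|b|x/2\big)e^{\lambda x}.$$
We obtain (i), as well as $\dP(\max_{[0,T]}X\geq v)\leq CTe^{-|b|v/4}$. For $R_0$ large enough, these two bounds handle the last three conditions in $\Omega_T$. For the first condition, take for $\cK$ a compact neighbourhood in $\cD$ of $\{\Lambda^*\leq M+1\}$ and use the LDP for $(S_T,\Sigma_T)$. This proves (ii).

The process $\log X_t-(a-2)\int_0^t\mathrm{d}s/X_s-bt$ is a local martingale. Moreover, $\dE[X_\sigma]\leq1+aT$ for stopping times $\sigma\leq T$. Localisation, Jensen's inequality and monotone convergence give
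$$(a-2)T\,\dE[\Sigma_T]\leq\log(1+aT)+|b|T,$$
which is the first claim of (iii). By Jensen's inequality again, $\dE_u[1/X_t]\geq1/(u+at)$. A step with $h=u/K$ therefore contributes at least $1/(K+a)$ to $T\Sigma_T$ in conditional mean. There are at most $T\sqrt K+1$ other steps. Hence
$$\dE[N]\leq(K+a)T\,\dE[\Sigma_T]+T\sqrt K+1\leq(z_0+o(1))KT.$$
\qed

\section*{Appendix B: Proof of Lemma \ref{step}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

The process $Y_s=\sqrt{X_{sh}/u}$, $0\leq s\leq1$, starts from $1$ and satisfies
$$\mathrm{d}Y_s=\Big(\frac{(a-1)h}{2uY_s}+\frac{bh}2Y_s\Big)\mathrm{d}s+\sqrt{h/u}\dd\widetilde B_s$$
for a Brownian motion $\widetilde B$. The drift tends to zero uniformly on compact subsets of $(0,\infty)$. If $U\geq\gamma$, then $\sqrt{h/u}\,|\widetilde B|\geq\gamma-o(1)$ at the first time when $|Y-1|=\gamma$. The Gaussian maximal inequality gives \eqref{one}.

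On the event in \eqref{two}, let $\sigma_1$ be the first time when $|Y-1|=1-\gamma$. Let $\sigma_3$ be the first later time when $|Y-1|=\gamma$, and $\sigma_2$ the last time before $\sigma_3$ when $|Y-1|=1-\gamma$. On $[0,\sigma_1]$ and on $[\sigma_2,\sigma_3]$, the process $Y$ stays in $[\gamma,2-\gamma]$. For any small fixed $\eta>0$, the path $\sqrt{h/u}\,\widetilde B$ therefore eventually has increments of absolute size at least $1-\gamma-\eta$ and $1-2\gamma-\eta$ on two non-overlapping intervals. The paths $\phi$ with this property form a closed subset of $C([0,1])$. By the Cauchy-Schwarz inequality, the absolutely continuous ones satisfy $\int_0^1\dot\phi^2\geq(2-3\gamma-2\eta)^2$. Schilder's theorem \cite[Theorem 5.2.3]{DZ} gives \eqref{two}.

To prove \eqref{mom}, we first compute
\begin{equation}\label{gen}
\frac{\cL\psi(u)}{\psi(u)}=\frac{2j(j+p)}u+(2\lambda^2+b\lambda)u+bj+a\lambda+4j\lambda.
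\end{equation}
The moment of order $j>-a/2$ of the noncentral chi-square law with noncentrality $\zeta$ is
\begin{align*}
m_j(\zeta)&=2^je^{-\zeta/2}\frac{\Gamma(a/2+j)}{\Gamma(a/2)}\,{}_1F_1\Big(\frac a2+j;\frac a2;\frac\zeta2\Big)\\
&=\zeta^j\Big(1+\frac{2j(j+p)}\zeta+O(\zeta^{-2})\Big)\qquad\text{as }\zeta\to\infty,
\end{align*}
by the expansion of ${}_1F_1$ in \cite[Section 13.7]{DLMF}. Put $\zeta=\zeta_h(u)$ and $\vartheta=1-2\lambda s_h$. Exponential tilting of the Poisson mixture gives
$$\dE_u[\psi(X_h)]=s_h^j\,\vartheta^{-a/2-j}\exp\big(\lambda ue^{bh}/\vartheta\big)\,m_j(\zeta/\vartheta).$$
Now $s_h\zeta=ue^{bh}$, $\vartheta=1-2\lambda h+O(h^2)$ and $1/\zeta=(1+O(h))h/u$. Taking logarithms and using \eqref{gen}, we find
$$\log\frac{\dE_u[\psi(X_h)]}{\psi(u)}=h\frac{\cL\psi(u)}{\psi(u)}+O\Big(h^2\Big(u+1+\frac1u+\frac1{u^2}\Big)\Big).$$
The remainder is $O(h+h/u)\,h(u+1/u)$, which proves \eqref{mom}.
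\qed

\section*{Appendix C: Proof of Lemma \ref{HW}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

For a bridge with parameter $r$ and $\lambda\geq0$,
$$\dE[e^{-\lambda A}]=\bI_{\sqrt{p^2+2\lambda}}(r)\big/\bI_p(r).$$
This classical identity \cite{Y} also follows from the kernel in \cite[Section 4]{dR}, by dividing its value at $(\mu,\nu)=(0,-\lambda)$ by its value at $(0,0)$. Yor \cite{Y} proved that $\bI_f(r)=\int_0^\infty e^{-f^2t/2}\Upsilon_r(t)\dd t$ for $f\geq0$, where the nonnegative Hartman-Watson function $\Upsilon_r$ is given by
\begin{equation}\label{Yor}
\Upsilon_r(t)=\frac{re^{\pi^2/(2t)}}{\sqrt{2\pi^3t}}\int_0^\infty e^{-y^2/(2t)-r\cosh y}\sinh y\,\sin\frac{\pi y}t\dd y.
\end{equation}
Consequently, $A$ has density
\begin{equation}\label{dens}
t\longmapsto e^{-p^2t/2}\,\Upsilon_r(t)/\bI_p(r).
\end{equation}

Let $t\geq2$ and $\delta=1/(1+r)$. The integrand in \eqref{Yor} is nonnegative on $[0,t]$. On $[0,\delta]$, we have
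$$r\cosh y\leq r+\frac14,\qquad\frac{y^2}{2t}\leq\frac14,\qquad\sinh y\,\sin\frac{\pi y}t\geq\frac{2y^2}t.$$
The integral over $[0,t]$ is thus at least $\delta^3e^{-r}/(3t)$. The absolute value of the integral over $[t,\infty)$ is at most
$$e^{-t/2}\int_t^\infty e^{-r\cosh y}\sinh y\dd y\leq\frac{e^{-t/2-r}}r.$$
For $wT\leq t\leq4wT$ and $e^{-\sqrt T}\leq r\leq\rho T$, the second bound is negligible compared with the first. Therefore $\Upsilon_r(t)\geq e^{-r-o(T)}$ uniformly in this range. Since $\bI_p(r)\leq\bI_0(r)\leq e^r$, the density \eqref{dens} is at least $\exp(-2\rho T-2p^2wT-o(T))$ on $[wT,4wT]$. Integrating over either interval proves the lemma.
\qed

\end{document}
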